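# Lifelong Bandit Optimization: The Cosine Dictionary Is as Hard as Any

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that solves a sequence of bandit tasks can use the early ones to learn which few of $p$ base kernels are active. This idea is tested on cosine and Legendre features over an interval, whereas the known obstacles to sparse bandit learning use action sets built for the purpose. We ask whether these classical dictionaries need the earlier tasks at all, and show that they do. For every $\gamma>0$, polylogarithmically many active kernels force regret $\tilde\Omega(\min\{(mn)^{2/3},\sqrt{p^{1-\gamma}mn}\})$ over $m$ tasks of length $n$. Reaching the oracle rate therefore takes $\tilde\Omega(\min\{\sqrt n,p^{1-\gamma}\})$ tasks. For one long task, the bound matches that of the worst possible dictionary up to $p^{o(1)}$. The proof hides almost $p$ disjoint peaks among sparse trigonometric polynomials of degree $p$, where matching vector constructions stop near $\sqrt p$. We also show that the sparsity must grow: with a fixed number of active kernels, the exponent of $p$ is strictly smaller.

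## 1 Introduction

Experience is worth collecting only if it teaches something that could not be learned cheaply on the spot. In lifelong bandit optimization, as formulated by Schur et al. (2023), the lesson is a kernel. All reward functions lie in the space of one unknown sparse combination of $p$ base kernels. Their algorithm LiBO learns this combination across tasks and is compared with an oracle that knows it. Its analysis assumes that every active coefficient is large on average, the *beta-min* condition.

The synthetic experiments of Schur et al. use cosines and Legendre polynomials on an interval. We ask: *for these dictionaries, without beta-min, could an agent with no experience already match the oracle?*

There is reason to think so. Lower bounds for sparse bandits use action sets on which every informative action is expensive (Hao et al., 2020). An interval leaves no freedom to arrange this. Moreover, a sparse cosine polynomial tends to return close to its maximum at many distant points, and these offer nearly free exploration. On a discrete grid we turn this intuition into an algorithm whose regret is logarithmic in $p$ (Theorem 5.2).

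Nevertheless, the answer is no. We construct a sparse trigonometric polynomial whose near-maximizers are split into almost $p$ regions, each of which can be raised separately by another sparse polynomial (Theorem 3.3). This gives a lifelong lower bound for both dictionaries (Theorem 4.1). It determines the single-task minimax regret for sparse cosine polynomials up to $p^{o(1)}$ (Corollary 4.2), and shows that polynomially many tasks are needed to catch up with the oracle (Corollary 4.3).

We then consider a fixed number of active kernels. Here we improve on the general $\sqrt{pn}$ rate, and show that any polynomial lower bound would yield a new protocol for private information retrieval (Proposition 5.3). Section 6 reviews earlier work, and the appendices contain all proofs.

## 2 Problem Statement

A *dictionary* consists of base kernels $k_j(x,x')=\phi_j(x)^\top\phi_j(x')$, $j=1,\dots,p$, on a compact domain $\mathcal X$. We study three.

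- **Cosine:** $\mathcal X=[0,1]$ and $\phi_j(x)=\cos(j\pi x)$.
- **Legendre:** $\mathcal X=[-1,1]$ and $\phi_j=P_j$, the $j$-th Legendre polynomial.
- **Grid:** $\mathcal X=\mathbb Z_q^{d_0}$ and $\phi_j(x)=(\cos(2\pi u_j\cdot x/q),\sin(2\pi u_j\cdot x/q))$, for any frequencies $u_j\in\mathbb Z_q^{d_0}$.

The true kernel is $k^\star=|J^\star|^{-1}\sum_{j\in J^\star}k_j$, where $J^\star$ is unknown and $|J^\star|\le s\le p$. The reward functions $f_1,\dots,f_m$ lie in its reproducing kernel Hilbert space (RKHS) and satisfy $\|f_\tau\|_\infty\le1$. We write $\mathcal F_s$ for the set of all functions that can occur as a reward.

In task $\tau$, the agent picks $x_{\tau,1},\dots,x_{\tau,n}$ in turn and observes $f_\tau(x_{\tau,i})$ plus independent standard Gaussian noise. With $\mathrm{gap}_f(x)=\max f-f(x)$, the minimax lifelong regret is
$$
R_s(m,n)=\inf_{\text{agent}}\ \sup_{J^\star,\,f_1,\dots,f_m}\ \mathbb E\sum_{\tau=1}^m\sum_{i=1}^n \mathrm{gap}_{f_\tau}(x_{\tau,i}).
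$$
An oracle that knows $J^\star$ faces linear bandits of dimension at most $2s$, so its regret is $\tilde O(ms\sqrt n)$. Throughout, $n\ge5$, and $O(\cdot)$ hides absolute constants unless stated otherwise.

Schur et al. bound the RKHS norm instead of the supremum norm. For cosines, $\|f\|_\infty\le\|f\|_{k^\star}\le\sqrt{2s}\,\|f\|_\infty$, and our lower bound holds under either convention (Appendix D).

## 3 Hiding Needles on a Plateau

Our hard instances consist of a flat *plateau* of good actions and one hidden *needle*. Leaving the plateau is costly, and on it the agent can test only one needle at a time.

**Definition 3.1.** A *$(K,\Delta,\delta)$-plateau* consists of continuous functions $\psi,g_1,\dots,g_K$ and points $x_1,\dots,x_K$ such that:

1. $\psi+\epsilon g_a\in\mathcal F_s$ for all $a$ and all $\epsilon\in[0,\Delta]$;
2. $|g_a|\le1$, $g_a(x_a)\ge1/2$ and $\mathrm{gap}_\psi(x_a)\le\delta$ for all $a$;
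3. if $\mathrm{gap}_\psi(x)<\Delta$, then $|g_a(x)|>\delta$ for at most one $a$.

**Lemma 3.2.** *If such a plateau exists with $K\ge4$, $\Delta\le1$ and $\delta\le\Delta/(16\sqrt{Kmn})$, then*
$$
R_s(m,n)\ge\tfrac1{42}\min\{\Delta(mn)^{2/3},\sqrt{Kmn}\}.
$$
*This holds even if all tasks are identical and the agent knows it.*

The proof in Appendix B adapts the argument of Hao et al. (2020). The difficulty is to build the plateau. A sparse polynomial cannot be localized on the whole interval, since $\|g\|_\infty^2\le2s\int_0^1g^2$ for a sum of $s$ cosines. It can only be localized relative to a thin set, and that set must itself be cut out by a sparse polynomial.

**Theorem 3.3 (Layered spheres).** *Let $L\ge2$, $d\ge1$ and $A\ge2$ be integers, and let $H\ge\max\{100,10dA\}$ be an even integer. There are a set $\mathcal A$ with*
$$
|\mathcal A|\ge A^{d(L-1)}H^{-9L},
$$
*points $t_a\in[0,\frac1{10}]\cap H^{-dL}\mathbb Z$, and $1$-periodic trigonometric polynomials $\Phi$ and $G_a$, $a\in\mathcal A$, with the following properties.*

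1. *Each polynomial takes values in $[0,1]$, has degree at most $H^{dL+10}$, and has at most $H^{12L}$ nonzero Fourier coefficients.*
2. *$\Phi(t_a)\ge1-e^{-H}$ and $G_a(t_a)=1$.*
3. *If $\Phi(t)\ge1-H^{-8}/L$, then $G_a(t)>e^{-H}$ for at most one $a$.*

The sparsity bound $H^{12L}$ does not involve $d$. When $A$ is close to $H$ on a logarithmic scale and $L,d$ are large, the number of needles is close to the degree on that scale.

Appendix C gives the proof, which we now sketch. Multiplying $t$ by a suitable integer computes, modulo one, an inner product with a vector of base-$H$ digits of $t$. If that vector lies on a sphere, one inner product identifies it. However, the product of two digits needs two digit positions, so every other position must be blank. This leaves only the square root of the degree.

We instead interleave $L$ layers of digits and blank only the first. Once a layer has been identified, it can be subtracted, and so serves as the blank for the next layer. The later layers still perturb the inner product by more than the required precision. We absorb this by placing on the sphere the *real* vector formed by a layer together with all digits that follow it.

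**Comparison with Prior Work.** Digits on a sphere go back to Behrend (1946). Identifying a vector by one modular inner product is the idea behind matching vector codes (Efremenko, 2009; Dvir et al., 2011). A matching vector family in $\mathbb Z_q^d$ has at most $100\,q^{d/2+8.47}$ members (Dvir and Hu, 2013), about the square root of the group size for large $d$. That many needles would give only $p^{1/4}\sqrt n$ regret. The layers pass this barrier. Unlike in coding theory, we must also control *every* point of the domain, which is the role of $\Phi$.

## 4 Lifelong Bandit Optimization

We transfer Theorem 3.3 to each dictionary by multiplying with a window and a fast oscillation. For Legendre polynomials, the window makes each cosine an almost exact combination of a few neighboring degrees.

### 4.1 Regret Bounds

**Theorem 4.1.** *For each $\gamma\in(0,\frac12]$ there is $C_\gamma=O(\gamma^{-2})$ such that the following holds for the cosine and Legendre dictionaries. Let $\ell=\lceil\log(3pmn)\rceil$ and suppose $\ell^{C_\gamma}\le s\le p$. Then*
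$$
R_s(m,n)\ \ge\ \ell^{-C_\gamma}\min\Big\{(mn)^{2/3},\ \sqrt{p^{1-\gamma}\,mn}\Big\}.
$$
*This holds even if all tasks are identical and the agent knows it.*

Appendix D contains the proof. The first term is the cost of leaving the plateau to look for the needle. The second is the cost of staying on it and trying the needles one by one.

For one task, every dictionary of scalar features admits regret $\tilde O(\sqrt{spn})$ (Abbasi-Yadkori et al., 2012). Well-conditioned ones, such as cosines, also admit $\tilde O((sn)^{2/3})$ (Hao et al., 2020). Appendix E.2 checks both bounds under our normalization. Letting $\gamma\to0$ in Theorem 4.1 now gives the following.

**Corollary 4.2 (Minimax rate).** *Fix $\alpha>0$. Let $p\to\infty$ with $n=\lceil p^\alpha\rceil$ and $(\log p)^{\omega(1)}\le s\le p^{o(1)}$. For the cosine dictionary,*
$$
R_s(1,n)=p^{\pm o(1)}\min\{n^{2/3},\sqrt{pn}\}.
$$
*The same holds for the Legendre dictionary when $\alpha\ge3$.*

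Thus, for long tasks, the arithmetic structure of these dictionaries saves no power of $p$ over the worst dictionary of the same size. Solving the inequality of Theorem 4.1 for $m$ answers our opening question.

**Corollary 4.3 (Experience is necessary).** *In the setting of Theorem 4.1, suppose $R_s(m,n)\le B\,ms\sqrt n$ for some $B\ge1$. Then*
$$
m\ \ge\ (Bs\,\ell^{C_\gamma})^{-3}\min\{\sqrt n,\ p^{1-\gamma}\}.
$$

With polylogarithmic sparsity and $n\ge p^2$, an agent needs $\tilde\Omega(p^{1-\gamma})$ tasks to come within polylogarithmic factors of the oracle rate.

### 4.2 The Role of Beta-min

Schur et al. bound the excess regret of LiBO by $\tilde O(m^{3/4}\sqrt n)$, with only logarithmic dependence on $p$. They assume beta-min with a constant threshold, and sufficiently informative exploration data. Orthogonal features such as cosines are their own example for the second assumption.

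Our needles have height at most $(mn)^{-1/3}$, so there is no conflict with their theorem. Rather, Theorem 4.1 shows that beta-min cannot be dropped, even for their example. When $p\ge n$ and $m$ is polynomially smaller than $\sqrt n$, no algorithm satisfies such a bound without it.

## 5 Few Active Kernels

We now ask what an agent without experience can do when $s$ is small. Fix a finite set $\mathcal N\subset\mathcal F_s$ that contains $0$ and covers $\mathcal F_s$ to accuracy $1/n$ in the supremum norm. A volume argument allows $|\mathcal N|\le1+p^s(3n)^{2s}$. Put $\iota=\log(n^2|\mathcal N|)=O(s\log(pn))$.

Call $\Lambda\ge1$ a *design constant* if the following holds for every level set $Z=\{\mathrm{gap}_h\le v\}$, with $h\in\mathcal N$ and $v\ge0$, and every $\epsilon\ge1/n$. There is a distribution $\pi$ on $Z$ such that
$$
\mathbb E_\pi(f-f')^2\ge\epsilon^2/\Lambda\quad\text{for all } f,f'\in\mathcal N \text{ with } \max_Z|f-f'|\ge\epsilon. \tag{1}
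$$
Algorithm 1 in Appendix A samples from these distributions on the level sets of its current estimate.

**Proposition 5.1.** *Given a design constant $\Lambda$, Algorithm 1 has expected regret $O(\sqrt{\Lambda\iota n})$ on every $f\in\mathcal F_s$.*

**Theorem 5.2.**

*(a) For the grid dictionary, $R_s(1,n)=O\big(s\,q^{s/2}\sqrt{n\log(pn)}\big)$.*

*(b) For the cosine dictionary, $R_s(1,n)=O\big(p^{\frac12-\frac1{8s}}\sqrt{sn\log(pn)}\big)$.*

Part (a) confirms the intuition from the introduction. On a grid with fixed $q$ and $s$, solving each task from scratch already attains the oracle rate up to logarithms. Part (b) improves on the general $\sqrt{spn}$ bound and shows that the sparsity in Theorem 4.1 must grow as $\gamma\to0$.

We do not determine the exponent of $p$ for fixed $s$, but we can explain why a positive exponent would be surprising. In $k$-server *private information retrieval* (Chor et al., 1998), a user recovers one of $K$ bits held by all servers. Each server sees a query whose distribution does not depend on the desired bit.

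**Proposition 5.3.** *Fix $s$ and $c>0$. Suppose the cosine dictionary has $R_s(1,n)\ge(pn)^c\sqrt n$ for infinitely many pairs $(p,n)$. Then, for infinitely many $K$, there is a $4s$-server protocol with $O_{s,c}(\log K)$ bits of communication.*

The best constant-server protocol we know of uses $(\log K)^{O(\log\log K)}$ bits (arXiv:2612.15483). All results of this section are proved in Appendix E.

## 6 Related Work

Schur et al. (2023) build on the offline kernel learning of Kassraie et al. (2022). Duong et al. (2024, 2026) remove task diversity assumptions from lifelong linear bandits, for a shared subspace rather than a fixed dictionary.

For sparse linear bandits, lower bounds that grow with $p$ are given by Lattimore and Szepesvári (2020, Section 24.3) and Hao et al. (2020). Both choose the action set. Such bounds need not transfer to a given dictionary: on the hypercube, Lattimore et al. (2015) obtain regret of order $s\sqrt n$. We know of no earlier lower bound that grows polynomially with $p$ for cosine or Legendre features on an interval.

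| Work | Features | Bound, up to factors in $s$ and logarithms |
|---|---|---|
| Abbasi-Yadkori et al. | any | $R_s(1,n)\lesssim\sqrt{pn}$ |
| Hao et al. | well-conditioned | $R_s(1,n)\lesssim n^{2/3}$ |
| Hao et al. | constructed | $R_s(1,n)\gtrsim\min\{n^{2/3},\sqrt{pn}\}$ |
| Theorem 4.1 | cosine, Legendre | $R_s(m,n)\gtrsim\min\{(mn)^{2/3},\sqrt{p^{1-\gamma}mn}\}$ |
| Theorem 5.2(b) | cosine | $R_s(1,n)\lesssim p^{1/2-1/(8s)}\sqrt n$ |

Agarwal et al. (2024) use sparse Fourier expansions on a grid for bandits with network interference, and obtain $n^{2/3}$ regret with the Lasso in a different feedback model.

Our design constant is a relative of the disagreement coefficient of Foster et al. (2021), and Algorithm 1 is a variant of phased elimination. The proof of Theorem 5.2(b) uses the subsampling argument that Katz and Trevisan (2000) introduced for locally decodable codes. The protocol in Proposition 5.3 follows the decoder of matching vector codes.

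## 7 Conclusion

Cosine and Legendre kernels offer no shortcut around experience. With polylogarithmic sparsity and long tasks, they are as hard as the worst dictionary up to an arbitrarily small power of $p$.

The results are asymptotic, and we have not optimized $C_\gamma$. For $m>1$, we claim sharpness only for identical tasks, where Corollary 4.2 applies with horizon $mn$. Algorithm 1 needs $s$ and is not computationally efficient. Locating the sparsity at which experience first becomes necessary is a natural next step.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS, 2012.
- A. Agarwal, A. Agarwal, L. Masoero, J. Whitehouse. Multi-armed bandits with network interference. arXiv:2405.18621, 2024.
- F. Behrend. On sets of integers which contain no three terms in arithmetical progression. PNAS, 1946.
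- B. Chor, O. Goldreich, E. Kushilevitz, M. Sudan. Private information retrieval. JACM, 1998.
- T. Duong, Z. Wang, C. Zhang. Beyond task diversity: provable representation transfer for sequential multi-task linear bandits. NeurIPS, 2024.
- T. Duong, Z. Wang, C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.
- Z. Dvir, P. Gopalan, S. Yekhanin. Matching vector codes. SIAM J. Comput., 2011.
- Z. Dvir, G. Hu. Matching-vector families and LDCs over large modulo. arXiv:1304.4819, 2013.
- K. Efremenko. 3-query locally decodable codes of subexponential length. STOC, 2009.
- D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. COLT, 2021.
- B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. NeurIPS, 2020.
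- P. Kassraie, J. Rothfuss, A. Krause. Meta-learning hypothesis spaces for sequential decision-making. ICML, 2022.
- J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. STOC, 2000.
- T. Lattimore, K. Crammer, C. Szepesvári. Linear multi-resource allocation with semi-bandit feedback. NeurIPS, 2015.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- F. Schur, P. Kassraie, J. Rothfuss, A. Krause. Lifelong bandit optimization: no prior and no regret. UAI, 2023.
- Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483, 2026.

## A Pseudo-code

**Algorithm 1.** Set $v_i=4\cdot2^{-i}$, $\epsilon_i=v_i/20$, $N_i=\lceil16\Lambda\iota/\epsilon_i^2\rceil$ and $\hat f_0=0$. Run the following phases $j=0,1,\dots$ until $n$ actions have been played.

1. For each $i=0,\dots,j$, let $Z_i=\{\mathrm{gap}_{\hat f_j}\le v_i\}$. Play $N_i$ independent draws from a distribution satisfying (1) for $(Z_i,\epsilon_i)$. Let $h_i\in\mathcal N$ be a least-squares fit to this batch.
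2. Choose $\hat f_{j+1}\in\mathcal N$ with $|\hat f_{j+1}-h_i|\le\epsilon_i$ on $Z_i$ for every $i\le j$. If there is none, keep $\hat f_j$.

## B Needles Force Regret (Proof of Lemma 3.2)

Let $T=mn$ and $\epsilon=\min\{\Delta T^{-1/3},\sqrt{K/(12T)}\}$. The assumption on $\delta$ gives $\delta\le\epsilon/8$ and $\delta^2\le1/K$. Fix an agent. Let $\mathbb P_0$ be the law of the interaction when every task equals $\psi$, and $\mathbb P_a$ the law when every task equals $f_a=\psi+\epsilon g_a$.

Put $\mathcal B=\{\mathrm{gap}_\psi\ge\Delta\}$ and $Z_a=\{|g_a|>\delta\}\setminus\mathcal B$. The sets $Z_a$ are disjoint. Let $N_{\mathcal B}$ and $N_a$ count the actions played in $\mathcal B$ and $Z_a$.

If $\mathbb E_0N_{\mathcal B}\ge1/(12\epsilon^2)$, then the regret on $\psi$ is at least $\Delta/(12\epsilon^2)\ge T\epsilon/12$, because $\epsilon^3\le\Delta/T$.

Otherwise, choose $a$ with $\mathbb E_0N_a\le T/K$. Since $T\delta^2\le T/K\le1/(12\epsilon^2)$, the chain rule gives
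$$
\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le\frac{\epsilon^2}2\big(\mathbb E_0N_{\mathcal B}+\mathbb E_0N_a+T\delta^2\big)\le\frac18 .
$$
By Pinsker's inequality, $\mathbb E_aN_a\le T/K+T/4\le T/2$. Outside $Z_a$ we have $f_a\le\max\psi+\epsilon\delta$; on $\mathcal B$ this uses $\epsilon\le\Delta$. On the other hand, $f_a(x_a)\ge\max\psi-\delta+\epsilon/2$. Each action outside $Z_a$ therefore costs at least $\epsilon/2-2\delta\ge\epsilon/4$, and the regret on $f_a$ is at least $T\epsilon/8$.

In both cases the regret is at least $T\epsilon/12$. The lemma follows from $12\sqrt{12}<42$. ∎

## C Layered Spheres (Proof of Theorem 3.3)

For real $y$, let $[y]\in[-\frac12,\frac12)$ be its representative modulo one. Vector norms are Euclidean. Put $M=H^{10}$.

**Step 1: digits.** For real $t$, define
$$
Y_r(t)=\big([H^{iL+r}t]\big)_{i=0}^{d-1}\quad(0\le r\le L),\qquad b_r(t)=HY_{r-1}(t)-Y_r(t)\quad(1\le r\le L).
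$$
Each $b_r(t)$ is an integer vector, the $r$-th layer of digits of $t$.

A *word* is a tuple $a=(a_1,\dots,a_L)$ with $a_1=0$ and $a_r\in\{0,\dots,A-1\}^d$. Its point is
$$
t_a=\sum_{i=0}^{d-1}\sum_{r=1}^La_{r,i}H^{-(iL+r)} .
$$
Every base-$H$ digit of $t_a$ is at most $A-1$. Hence, for every integer $j\ge0$,
$$
0\le[H^jt_a]\le\frac{A-1}{H-1}\le\frac1{10d}. \tag{2}
$$
It follows that $t_a\in[0,\frac1{10}]$ and
$$
b_r(t_a)=a_r,\qquad\|Y_r(t_a)\|^2\le\tfrac1{100},\qquad HY_0(t_a)=Y_1(t_a). \tag{3}
$$

**Step 2: a smoothing kernel.** Let $\Psi(y)=\cos^{2M}(\pi y)$, a trigonometric polynomial of degree $M$. Since $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$,
$$
\Psi(y)\le e^{-H^2}\quad\text{whenever } |[y]|\ge H^{-4}/3. \tag{4}
$$
Also $\int_0^1\Psi=4^{-M}\binom{2M}{M}\ge1/(2M+1)$. So the probability density $\bar\Psi=\Psi/\int_0^1\Psi$ gives mass at most $e^{-H}$ to the region in (4).

Let $Q(y)\in[0,\frac14]$ be the square of the multiple of $H^{-4}$ nearest to $[y]$. Put $F=Q*\bar\Psi$, a trigonometric polynomial of degree at most $M$ with values in $[0,\frac14]$. The map $y\mapsto[y]^2$ is $1$-Lipschitz. Therefore, for every $y$,
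$$
|Q(y)-[y]^2|\le\tfrac12H^{-4},\qquad|F(y)-[y]^2|\le\tfrac12H^{-4}+\tfrac13H^{-4}+e^{-H}\le H^{-4}. \tag{5}
$$
By (2), applied with $j+4$, the number $H^jt_a$ lies within $H^{-4}/10$ of a multiple of $H^{-4}$. Thus $Q$ is constant within distance $H^{-4}/3$ of it, and
$$
|F(H^jt_a)-Q(H^jt_a)|\le e^{-H}. \tag{6}
$$

**Step 3: the plateau.** For a word $a$ and $0\le r<L$, put
$$
c_r(a)=\frac1d\sum_{i=0}^{d-1}Q(H^{iL+r}t_a).
$$
The number $dH^8c_r(a)$ is an integer between $0$ and $dH^8/4$, so it takes at most $H^9$ values. There are $A^{d(L-1)}$ words. By pigeonhole, a set $\mathcal A$ of at least $A^{d(L-1)}H^{-9L}$ words shares the same values $c_0,\dots,c_{L-1}$. Define
$$
\Phi(t)=1-\frac1L\sum_{r=0}^{L-1}\Big(\frac1d\sum_{i=0}^{d-1}F(H^{iL+r}t)-c_r\Big)^2 .
$$
Then $0\le\Phi\le1$, and (6) gives $\Phi(t_a)\ge1-e^{-H}$ for $a\in\mathcal A$.

Call $t$ *good* if $\Phi(t)\ge1-H^{-8}/L$. For good $t$, each bracket in the definition of $\Phi$ has absolute value at most $H^{-4}$. By (5), for all $a\in\mathcal A$ and $0\le r<L$,
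$$
\big|\,\|Y_r(t)\|^2-\|Y_r(t_a)\|^2\big|\le3dH^{-4}\le H^{-2}/100. \tag{7}
$$
Taking $r=0$ and using (3) gives $\|HY_0(t)\|^2\le1/50$. Every coordinate of the integer vector $b_1(t)=HY_0(t)-Y_1(t)$ then has absolute value below one. Hence $b_1(t)=0$ for every good $t$.

**Step 4: the needles.** For $a\in\mathcal A$ and $2\le r\le L$, define
$$
u_{a,r}=2\sum_{i=0}^{d-1}a_{r,i}H^{iL+r-2}\in\mathbb Z,\qquad G_a(t)=\prod_{r=2}^L\Psi\big(u_{a,r}(t_a-t)\big).
$$
Clearly $0\le G_a\le1=G_a(t_a)$.

Let $t$ be good, and suppose $a\neq(b_1(t),\dots,b_L(t))$. We show that $G_a(t)\le e^{-H}$, which proves property 3. Let $r$ be the first layer with $b_r(t)\ne a_r$. By Step 3, $r\ge2$. Put
$$
z=HY_{r-1}(t),\qquad z'=HY_{r-1}(t_a),\qquad W=2a_r\cdot(z'-z).
$$
Since $b_{r-1}(t)=b_{r-1}(t_a)$, we have $Y_{r-2}(t_a)-Y_{r-2}(t)=(z'-z)/H^2$. Therefore
$$
u_{a,r}(t_a-t)\equiv2a_r\cdot\big(Y_{r-2}(t_a)-Y_{r-2}(t)\big)=W/H^2\pmod 1 .
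$$
Each coordinate of $z'-z$ is at most $H$ in absolute value, so $W\le2dAH\le H^2/5$.

For a lower bound, write
$$
W=\|z-a_r\|^2-\|z'-a_r\|^2+\big(\|z'\|^2-\|z\|^2\big).
$$
The first term is at least $1/4$, because $z=b_r(t)+Y_r(t)$ and $b_r(t)\neq a_r$. The second is $\|Y_r(t_a)\|^2\le1/100$ by (3). The bracket is at least $-1/100$ by (7). Hence $W\ge1/5$.

The phase $W/H^2$ thus lies in $[H^{-2}/5,\,1/5]$. By (4), the $r$-th factor of $G_a(t)$ is at most $e^{-H^2}$, as required.

**Step 5: degree and sparsity.** The degree of $\Phi$ is at most $2MH^{dL-1}$. The degree of $G_a$ is at most $M\sum_ru_{a,r}\le4MAH^{dL-2}$. Both are at most $H^{dL+10}$.

The polynomial $\Phi$ has at most $1+L(d(2M+1)+1)^2\le LH^{22}$ nonzero coefficients, and $G_a$ has at most $(2M+1)^{L-1}$. Both numbers are at most $H^{12L}$. ∎

## D Lifelong Analysis (Proof of Theorem 4.1)

We parametrize both domains by an angle $\theta\in[0,\pi]$. For cosines, $\theta=\pi x$. For Legendre polynomials, $x=\cos\theta$. Put $t(\theta)=\theta/(2\pi)-1/4$, and let $\theta_a\in[0,\pi]$ satisfy $t(\theta_a)=t_a$.

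**Lemma D.1.** *In the setting of Theorem 3.3, suppose $p\ge H^{dL+11}$, and put $\eta=3p^3e^{-H}$. There is a function $\omega$ with $|\omega|\le1$ and $\omega(\theta_a)\ge1-e^{-H}$ for all $a$, such that the following holds for either dictionary. For each $h\in\{\Phi\}\cup\{G_a\}$, some linear combination $h^\star$ of at most $H^{12L+11}$ features satisfies*
$$
|h^\star(\theta)-\omega(\theta)h(t(\theta))|\le\eta\quad\text{for all }\theta\in[0,\pi].
$$

*Proof.* Convolve the periodic indicator of $[-\frac15,\frac15]$ with $\bar\Psi$, and let $w(\theta)$ be the result evaluated at $t(\theta)$. This is a trigonometric polynomial in $\theta$ of degree at most $M$, with values in $[0,1]$. It is at least $1-e^{-H}$ at each $\theta_a$, and at most $e^{-H}$ on $[-\pi,0]$.

Let $D=H^{dL+10}$ and $\omega(\theta)=w(\theta)\cos(2\pi\cdot4D\,t(\theta))$. Since $4Dt_a$ is an integer, $\omega(\theta_a)=w(\theta_a)$. By property 1 of Theorem 3.3,
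$$
\omega(\theta)h(t(\theta))=\sum_{j\in U}\alpha_jv_j(\theta),\qquad v_j(\theta)=w(\theta)\cos(j\theta+\varphi_j),
$$
where $U\subset[3D,5D]$, $|U|\le H^{12L}$ and $|\alpha_j|\le1$.

Let $V_j(\theta)=v_j(\theta)+v_j(-\theta)$. It is a combination of the functions $\cos(l\theta)$ with $|l-j|\le M$, and all these $l$ lie in $[2,p]$. On $[0,\pi]$, the sum $\sum_j\alpha_jV_j$ differs from $\omega\cdot(h\circ t)$ by $\omega(-\theta)h(t(-\theta))$, which is at most $e^{-H}$ in absolute value. This proves the cosine case.

For the Legendre case, $V_j$ is a polynomial in $\cos\theta$ of degree at most $j+M$. Its coefficient on $P_l$ is
$$
(l+\tfrac12)\int_0^\pi V_j(\theta)\sin\theta\,P_l(\cos\theta)\,d\theta .
$$
Decompose
$$
V_j(\theta)\sin\theta=\big(v_j(\theta)-v_j(-\theta)\big)\sin\theta+2v_j(-\theta)\sin\theta .
$$
The first term is a cosine polynomial whose frequencies are all at least $j-M-1$. The function $P_l(\cos\theta)$ is a cosine polynomial of degree $l$. So the first term contributes nothing when $l<j-M-1$.

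Since $|P_l|\le1$, the second term contributes at most $(4l+2)e^{-H}$ to the coefficient. Deleting all terms with $l<j-M-1$ therefore changes $V_j$ by at most $2p^2e^{-H}$, and leaves at most $2M+2$ features. Summing over $j\in U$, with $|U|\le p$, proves the lemma. ∎

*Proof of Theorem 4.1.* Set
$$
L=\lceil3/\gamma\rceil,\qquad A=\ell^L,\qquad H=10\ell^{L+1},
$$
and let $d$ be the largest integer with $H^{dL+11}\le p$. Take $C_\gamma=C_0L^2$ for a large absolute constant $C_0$. The hypothesis $p\ge\ell^{C_\gamma}$ then gives $\ell\ge10$, $H\le\ell^{L+2}$ and $1\le d\le\ell$. Hence Theorem 3.3 and Lemma D.1 apply.

We have $A\ge H^{L/(L+2)}$ and $H^{dL}>pH^{-L-11}$. So $K=|\mathcal A|$ satisfies
$$
p\ge K\ge(H^{dL})^{\frac{L-1}{L+2}}H^{-9L}\ge p^{1-\gamma}H^{-10L-11}\ge4 .
$$
Define
$$
\psi=\Phi^\star/2,\qquad g_a=G_a^\star/(1+\eta),\qquad\Delta=H^{-8}/(4L),\qquad\delta=2\eta .
$$
Since $\eta\le3e^{3\ell-H}$ and $H\ge10\ell^7$, we have $\delta\le\Delta/(16\sqrt{Kmn})$. We check the three conditions of Definition 3.1.

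1. The function $\psi+\epsilon g_a$ uses at most $2H^{12L+11}\le s$ features. Its absolute value is at most $(1+\eta)/2+\Delta\le1$.
2. We have $|g_a|\le1$ and $g_a(\theta_a)\ge1/2$. Also $\Phi^\star\le1+\eta$ everywhere and $\Phi^\star(\theta_a)\ge1-2\eta$, so $\mathrm{gap}_\psi(\theta_a)\le\delta$.
3. If $\mathrm{gap}_\psi(\theta)<\Delta$, then $\Phi^\star(\theta)>1-2\eta-2\Delta$. Thus $\Phi(t(\theta))\ge1-3\eta-2\Delta\ge1-H^{-8}/L$. By Theorem 3.3, $|g_a(\theta)|\le e^{-H}+\eta\le\delta$ for all but at most one $a$.

Lemma 3.2 now gives the theorem. ∎

To obtain cosine instances of RKHS norm at most one, divide $\psi$ and $\Delta$ by $\sqrt{4H^{12L+11}}$. All conditions continue to hold, and the bound changes by a factor $\ell^{O(L^2)}$.

## E Upper Bounds (Proofs for Section 5)

### E.1 Regret of Algorithm 1 (Proof of Proposition 5.1)

Replacing $f$ by its nearest point in $\mathcal N$ changes the law of the interaction by at most $1/(2\sqrt n)$ in total variation. It changes each gap by at most $2/n$. The expected regret thus moves by at most $\sqrt n+2$, and we may assume $f\in\mathcal N$.

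Phase $j\ge1$ begins only if $N_{j-1}\le n$. Consequently, every $\epsilon_i$ that is used is at least $1/n$, and (1) applies.

Consider a completed batch on $Z_i$. Let $h\in\mathcal N$ be such that $g=h-f$ has $\max_{Z_i}|g|\ge\epsilon_i$. On a sample with noise $\xi$, the squared loss of $h$ exceeds that of $f$ by $g^2-2g\xi$. Since $|g|\le2$,
$$
\mathbb E\,e^{-(g^2-2g\xi)/4}=\mathbb E_\pi e^{-g^2/8}\le1-\mathbb E_\pi g^2/16\le e^{-\epsilon_i^2/(16\Lambda)} .
$$
By Markov's inequality, $h$ fits the batch at least as well as $f$ with probability at most $e^{-\iota}$. Take a union bound over $h$ and over at most $n$ batches. With probability at least $1-1/n$, every completed batch satisfies $|h_i-f|\le\epsilon_i$ on $Z_i$. The complementary event contributes at most $2$ to the regret.

On the good event, we prove by induction that
$$
|\hat f_j-f|\le(\mathrm{gap}_f+v_j)/4\quad\text{everywhere}. \tag{8}
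$$
This holds for $j=0$. Given (8), we have $|\max\hat f_j-\max f|\le v_j/4$, and so
$$
\tfrac34\mathrm{gap}_f-\tfrac12v_j\le\mathrm{gap}_{\hat f_j}\le\tfrac54\mathrm{gap}_f+\tfrac12v_j. \tag{9}
$$
The function $f$ is feasible in step 2, so $|\hat f_{j+1}-f|\le v_i/10$ on $Z_i$. For any $x$, let $i\le j$ be the largest index with $x\in Z_i$. It exists because $Z_0=\mathcal X$. Then
$$
v_i\le\max\{v_j,\,2\,\mathrm{gap}_{\hat f_j}(x)\}\le\tfrac52\mathrm{gap}_f(x)+v_j .
$$
Dividing by $10$ gives (8) for $j+1$.

By (9), every action in $Z_i$ costs at most $2v_i$. Phase $j$ therefore costs at most $\sum_{i\le j}2v_iN_i=O(\Lambda\iota2^j)$. If the last phase is $j\ge1$, then $4^j=O(n/(\Lambda\iota))$, and the total is $O(\sqrt{\Lambda\iota n})$. If it is phase $0$, the regret is at most $2n\le2\sqrt{nN_0}$, which has the same order. ∎

### E.2 The Upper Bounds in Corollary 4.2

By the Kiefer–Wolfowitz theorem, any $p$-dimensional space of continuous functions on a compact set admits a distribution $\pi$ with $\max g^2\le p\,\mathbb E_\pi g^2$ for all its members $g$. So $\Lambda=p$ is a design constant for both interval dictionaries, and $R_s(1,n)=O(\sqrt{p\iota n})$.

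For cosines, every $g\in\mathcal N-\mathcal N$ satisfies $\|g\|_\infty^2\le4s\int_0^1g^2$. Draw $\lceil64s\iota/\epsilon^2\rceil$ uniform actions, fit by least squares, and then play a maximizer of the fit. The batch analysis above gives regret $O(s\iota/\epsilon^2+n\epsilon+\sqrt n)$. Taking $\epsilon=(s\iota/n)^{1/3}$ gives $O((s\iota)^{1/3}n^{2/3})$. ∎

### E.3 Design Constants (Proof of Theorem 5.2)

*Part (a).* A function $h\in\mathcal N$ is invariant under the subgroup $\Gamma$ annihilated by its at most $s$ frequencies. This subgroup has index at most $q^s$, so each level set $Z$ of $h$ is a union of at most $q^s$ cosets.

On a coset, any $g\in\mathcal N-\mathcal N$ is a combination of at most $4s$ distinct characters of $\Gamma$. By Cauchy–Schwarz and Parseval, the maximum of $g^2$ on the coset is at most $4s$ times its average there. The uniform distribution on $Z$ therefore satisfies (1) with $\Lambda=4sq^s$. Apply Proposition 5.1.

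For part (b) we use duality.

**Lemma E.1.** *If $\Lambda\ge1$ is not a design constant, there is $\epsilon\ge1/n$ with the following property. For every $K$, there are $g_1,\dots,g_K\in\mathcal N-\mathcal N$ and points $x_1,\dots,x_K$ such that*
$$
|g_a(x_a)|\ge\epsilon\quad\text{for all }a,\qquad\sum_{a\ne b}g_a(x_b)^2\le K^2\epsilon^2/\Lambda .
$$

*Proof.* Take $Z$ and $\epsilon$ for which (1) fails. By the minimax theorem, there is a distribution $\nu$ on the finite set $\{g\in\mathcal N-\mathcal N:\max_Z|g|\ge\epsilon\}$ with $\mathbb E_\nu g(x)^2\le\epsilon^2/\Lambda$ for every $x\in Z$. Draw the $g_a$ independently from $\nu$, and let $x_a$ maximize $|g_a|$ on $Z$. For $a\ne b$, the function $g_a$ is independent of $x_b$. So the required inequality holds in expectation, and hence for some draw. ∎

*Part (b).* Put $S=4s$. Suppose that $\Lambda=181p^{1-1/S}$ is not a design constant, and apply Lemma E.1 with $K=\lfloor\Lambda\rfloor$. Write
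$$
g_a(x)=\sum_{u\in U_a}\beta_{a,u}e^{\mathrm i\pi ux},\qquad U_a\subset[-p,p]\cap\mathbb Z,\quad|U_a|\le S. \tag{10}
$$
Form a random set $\mathcal T$ by keeping each integer of $[-2p,2p]$ independently with probability $\rho=\min\{1,(S^2/p)^{1/S}\}\le3p^{-1/S}$.

Among the translates $y+U_a$ with integer $|y|\le p$, a greedy choice finds at least $2p/S^2$ disjoint ones. So $\mathcal T$ contains some translate of $U_a$ with probability at least $1-e^{-2}$. By Markov's inequality, there is an outcome with $|\mathcal T|\le30p^{1-1/S}$ in which a set $I$ of at least $K/2$ indices has translates $y_a+U_a\subset\mathcal T$.

Consider the matrix
$$
X_{ab}=e^{\mathrm i\pi y_a(x_b-x_a)}\,g_a(x_b)/g_a(x_a),\qquad a,b\in I .
$$
Its rows lie in the span of the vectors $(e^{\mathrm i\pi ux_b})_{b\in I}$ with $u\in\mathcal T$. Its diagonal entries equal one, and its off-diagonal entries have squared moduli summing to at most $K$. Hence
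$$
30p^{1-1/S}\ge\operatorname{rank}X\ge\frac{|\operatorname{tr}X|^2}{\|X\|_F^2}\ge\frac{|I|^2}{|I|+K}\ge\frac K6 .
$$
This contradicts $K>180p^{1-1/S}$. So $\Lambda$ is a design constant, and Proposition 5.1 finishes the proof. ∎

### E.4 Private Information Retrieval (Proof of Proposition 5.3)

For large $pn$, Proposition 5.1 shows that $\Lambda=(pn)^c$ is not a design constant. Apply Lemma E.1 with $K=\lfloor\Lambda^{1/3}/8\rfloor$. By Cauchy–Schwarz, $\sum_{b\ne a}|g_a(x_b)|\le\epsilon/20$ for every $a$.

In the expansion (10), Parseval's identity gives $\sum_u|\beta_{a,u}|\le4\sqrt s$. So $g_a$ is $4\pi p\sqrt s$-Lipschitz. Round each $x_b$ to the nearest multiple of $2/N$, where $N=\lceil400Kpn\sqrt s\rceil$. After rounding,
$$
|g_a(x_a)|\ge0.9\,\epsilon,\qquad\sum_{b\ne a}|g_a(x_b)|\le\epsilon/10 .
$$
For a database $\sigma\in\{\pm1\}^K$, the function $C(y)=\sum_b\sigma_be^{\mathrm i\pi yx_b}$ is well defined on $\mathbb Z_N$.

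To retrieve $\sigma_a$, the user pads $U_a$ to $4s$ frequencies with zero coefficients, and draws $y\in\mathbb Z_N$ uniformly. For each $u\in U_a$, the user asks a different server for $C(y+u)$ to accuracy $1/(40n\sqrt s)$. Every query is uniform on $\mathbb Z_N$, so the protocol is perfectly private. The exact answers satisfy
$$
e^{-\mathrm i\pi yx_a}\sum_{u\in U_a}\beta_{a,u}C(y+u)=\sigma_ag_a(x_a)+\sum_{b\ne a}\sigma_be^{\mathrm i\pi y(x_b-x_a)}g_a(x_b).
$$
The last sum and the rounding of the answers each contribute an error of at most $\epsilon/10$. The user therefore recovers $\sigma_a$. Every message has $O_{s,c}(\log(pn))=O_{s,c}(\log K)$ bits. ∎
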